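# A smooth example on which the BFGS method fails under every strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract** The known smooth counter-examples for the BFGS method prescribe one sequence of stepsizes. They leave open whether a better line search would restore convergence. We show that, under the strong Wolfe conditions, it would not. For every $n\ge3$ we construct an infinitely differentiable function on $\mathcal R^n$ with bounded level sets and the following property. For any choice of the line search constants there is a nonempty open set of initial points and matrices from which *every* sequence of stepsizes satisfying the conditions keeps the gradients bounded away from zero. Hence no line search that enforces the strong Wolfe conditions with fixed constants, whether deterministic or randomized, makes the BFGS method globally convergent for non-convex functions. The weak Wolfe conditions and the case of two variables are not covered.

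**Keywords** Unconstrained optimization · BFGS method · Strong Wolfe conditions · Non-convex function · Global convergence

**Mathematics Subject Classification** 90C53 · 90C30 · 65K05

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathcal R^n, \tag{1.1}$$

for a smooth function $f$ that need not be convex. Given a point $x_1$ and a symmetric positive definite matrix $B_1$, the BFGS method [12] computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{1.3}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Fix constants $0<c_1<c_2<1$ and $0\le c_3<\infty$. We call a stepsize $\alpha_k>0$ *admissible* if

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k, \tag{1.4}$$

$$c_2\,g_k^Ts_k\le g_{k+1}^Ts_k\le-c_3\,g_k^Ts_k. \tag{1.5}$$

For $c_3=c_2$ these are the strong Wolfe conditions. Dropping the second inequality in (1.5) gives the weak Wolfe conditions. If $f$ is bounded below and $g_k\ne0$, an admissible stepsize exists: take the first one with $g_{k+1}^Ts_k=c_1g_k^Ts_k$. A sequence generated by (1.2)–(1.3) with admissible stepsizes will be called a *run*.

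For convex functions with bounded level sets, Powell [13] proved that every run has $\liminf\|g_k\|=0$; see also Byrd, Nocedal and Yuan [2]. Without convexity the method can fail. Building on Powell [14], Dai [3] gave an example with Wolfe steps, and Mascarenhas [9] gave one with exact line searches. Dai [4] then found a polynomial in four variables for which the unit stepsize is the unique minimizer on every search line, so that many common line searches produce the same divergent sequence. Mascarenhas [10, 11] obtained examples with bounded level sets. Recently, Diao [5] treated arbitrary strong Wolfe constants by a planar example with unbounded iterates, and Liu, Wang, Wen, Zhang and Yuan [8] gave a counter-example for the DFP method.

In each of these works a particular run is designed first, and a function is then fitted to it. But (1.4)–(1.5) allow an interval of stepsizes at each iteration, and a line search that picks another one leaves the designed run. The examples therefore do not tell whether the fault lies in the update or in the choice of stepsizes. The distinction matters: the Polak–Ribière method fails with exact line searches [14], yet converges with the line search of Grippo and Lucidi [6]. One might also hope that a little randomness would be enough, since Dai [4] observed that rounding errors release the iterates from his cycle. Failure under all Armijo–Wolfe line searches is known for the scaled memoryless BFGS method on a nonsmooth function (Asl and Overton [1]). We know of no such published result for (1.2)–(1.3) on a smooth function.

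This paper shows that the choice among admissible stepsizes cannot repair the method.

**Theorem 1.1** *Let $n\ge3$. There is a function $f\in C^\infty(\mathcal R^n)$, equal to $\|x\|^2$ outside a compact set, with the following property. For any $0<c_1<c_2<1$ and $0\le c_3<\infty$ there are $\delta>0$ and a nonempty open set $\mathcal O$ of pairs $(x_1,B_1)$ such that every run starting in $\mathcal O$ satisfies*

$$\|g_k\|\ge\delta\qquad\text{for all }k\ge1 .$$

The example has three features.

(a) *The stepsizes are arbitrary subject to (1.4)–(1.5).* They may be random, or chosen with complete knowledge of $f$.

(b) *The failure survives small changes of the initial data.* After a linear change of variables, which depends on the constants, it occurs for $B_1=I$ and an open set of starting points.

(c) *The function satisfies the usual hypotheses of non-convex convergence theorems.* It has bounded level sets and a Lipschitz continuous gradient, and three variables suffice.

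Unlike the example in [4], our function is not a polynomial and is not convex along the search lines.

We borrow two ideas from [4] and [9–11]. The function is affine in a variable $v$ that tends to zero, and an affine map carries each period of the iteration to the next. The picture of iterates that approach a line segment in three dimensions comes from Powell [14, 15] and the discussion in [4]. The new task is to trap a whole set of runs. We do this in four stages.

(1) In Sect. 2 we rewrite the update. The last row of $B_k$ is encoded in an affine function whose zero plane contains most of the search rays.

(2) In Sect. 3 we build a model function along an infinite staircase.

(3) In Sect. 4 we show that all runs follow the staircase. The number of steps on a leg depends on the line search, but each corner forces two steps whose effect is independent of the stepsizes to leading order. Some corners increase the curvature that $B_k$ assigns to $v$. Others measure the position of the plane and move it back towards $v=0$.

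(4) In Sect. 5 we add a small multiple of $v$ to the function and compress the staircase into a bounded region.

## 2 Rewriting the BFGS update

### 2.1 States

We drop the index $k$ and write $+$ for $k+1$. Put

$$a=g^TB^{-1}g,\qquad b=y^Ts,\qquad \theta=\frac{g_+^Ts}{g^Ts},\qquad Q=B-\frac{gg^T}{a}.$$

Condition (1.5) says that $-c_3\le\theta\le c_2$. Since $Bs=-\alpha g$, the update becomes

$$B_+=Q+\frac{yy^T}{b},\qquad Q_+=Q+\frac{yy^T}{b}-\frac{g_+g_+^T}{a_+}. \tag{2.1}$$

The matrix $Q$ is positive semidefinite, and its kernel is spanned by $d$. Thus $(x,Q)$ determines the search ray and all possible continuations of the run. We call it the *state*. Conversely, let $Q$ be positive semidefinite with a one-dimensional kernel that is not orthogonal to $g$. Then $(x,Q)$ is the state of $(x,Q+gg^T)$.

We use the affine invariance of the method in the following form. Let $M$ be an affine bijection with linear part $M_0$, and let $c>0$. The map

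$$(x,Q)\mapsto\big(Mx,\ c\,M_0^{-T}QM_0^{-1}\big) \tag{2.2}$$

takes the runs for $c^{-1}f\circ M$ onto the runs for $f$. We denote it by $[M,c]$.

### 2.2 The next direction

Until Sect. 5.2 we take $n=3$. Use coordinates $(z,p,v)$, and suppose that $d$ is a positive multiple of $e=(1,T,Y)^T$. Write $s=he$ and $\sigma=-g^Te$, so that $b=(1-\theta)\sigma h$. Let $\gamma,\gamma_+\in\mathcal R^2$ be the $(p,v)$ components of $g,g_+$. Let $W$ be the $(p,v)$ block of $Q$, which is positive definite. Finally, put

$$\eta=\gamma_+-\gamma,\qquad r=\gamma_++\frac{\theta}{1-\theta}\,\eta .$$

**Lemma 2.1** *With this notation,*

$$d_+=De-\begin{pmatrix}0\\W^{-1}r\end{pmatrix},\qquad D=\frac{\theta h}{1-\theta}+\frac{\eta^TW^{-1}r}{(1-\theta)\sigma}, \tag{2.3}$$

$$a_+=r^TW^{-1}r+\frac{\theta^2b}{(1-\theta)^2},\qquad W_+=W+\frac{\eta\eta^T}{b}-\frac{\gamma_+\gamma_+^T}{a_+}. \tag{2.4}$$

*Proof* The vectors $g_++\theta y/(1-\theta)$ and $Q\binom{0}{W^{-1}r}$ are both orthogonal to $e$, and both have $(p,v)$ component $r$. Hence they are equal. Since $y^Te=(1-\theta)\sigma$, the vector in (2.3) satisfies $y^Td_+=\theta b/(1-\theta)$. Now (2.1) and $Qe=0$ give $B_+d_+=-g_+$. The relations (2.4) follow from $a_+=d_+^TB_+d_+$ and (2.1). □

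### 2.3 The last row of the matrix

Let $\lambda=\partial f/\partial v$ at the current iterate $x$, and let $e_3=(0,0,1)^T$. For a variable point $\hat x=(X,v)\in\mathcal R^2\times\mathcal R$ define

$$\Phi(\hat x)=\lambda+e_3^TB(\hat x-x)=Cv+\Pi(X). \tag{2.5}$$

Here $C=e_3^TBe_3>0$, and $\Pi$ is an affine function on $\mathcal R^2$. We write $\|\Pi\|$ for the sum of the absolute values of its three coefficients.

**Lemma 2.2** *We have*

$$\Phi_+(\hat x)-\Phi(\hat x)=\Big(\frac{(\lambda_+-\lambda)\,y}{b}-\frac{\lambda\,g}{a}\Big)^T(\hat x-x). \tag{2.6}$$

*If $\lambda=0$, then $B$ and $Q$ have the same last row, and the search ray lies in the plane $v=-\Pi(X)/C$.*

*Proof* The secant equation gives $\Phi_+(\hat x)=\lambda+e_3^TB_+(\hat x-x)$, and (2.6) follows from (2.1). If $\lambda=0$, then $e_3^TQ=e_3^TB$, $\Phi(x)=0$ and $e_3^TBd=0$. □

## 3 Constructing a model function

Fix $c_1,c_2,c_3$. The model function has the form

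$$f(X,v)=F(X)+\lambda(u)\,v,\qquad u=X_1-X_2. \tag{3.1}$$

It involves a large constant $S$ and a small constant $\kappa>0$. These depend only on $c_1,c_2,c_3$ and are chosen in Sect. 4.1. It also involves a parameter $\varepsilon$, which is taken small after all constants have been fixed.

The symbols $O$, $o$, $\gtrsim$ and $\asymp$ refer to $\varepsilon\to0$. They are uniform over all admissible stepsizes. We put

$$K=\log(1/\varepsilon),\qquad \tau=\varepsilon/K,\qquad \xi=\varepsilon K^2,\qquad \ell=\varepsilon K^8,\qquad t=(1+6\tau^2)^{-1}.$$

### 3.1 The staircase

The staircase has corners $V_j$, $j\in\mathbb Z$. Each corner has a type, and some have a weight $m_j$. These data have period 22.

| Type | $j \bmod 22$ | Weights $m_j$, in order |
|---|---|---|
| sensor | 2, 4, 6, 9, 12, 14 | $1,-3,1,1,-3,1$ |
| actuator | 3, 5, 7, 10, 13, 15 | none |
| pump | 17, 19, 21 | $1,-2,1$ |
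| plain | all others | none |

The actuators are exactly the successors of the sensors. We attach three scales to each corner:

$$(G_j,\beta_j,\rho_j)=\begin{cases}(\varepsilon K^6,\ \varepsilon^2K^{10},\ \varepsilon K^3)&\text{at an actuator},\\ (\varepsilon K,\ \varepsilon^2,\ \varepsilon K^{-5})&\text{otherwise}.\end{cases}$$

They will measure the outgoing slope, the incoming slope and the tolerance in position. In both cases,

$$\varepsilon^2\le\beta_j=G_j^2/K^2,\qquad G_j\rho_j=o(\beta_j). \tag{3.2}$$

Let $E_j=(1,0)^T$ for even $j$ and $E_j=(0,1)^T$ for odd $j$. Define

$$u_j=(j\bmod2)+5(j\bmod22)\,\varepsilon K^3,\qquad L_j=|u_{j+1}-u_j|=1+o(1),$$

$$V_0=0,\qquad V_{j+1}=V_j+L_jE_j .$$

Then $u=u_j$ at $V_j$, and $V_{22}$ is a multiple of $(1,1)^T$. As $\varepsilon\to0$, we have $V_{2i}\to(i,i)$ and $V_{2i+1}\to(i+1,i)$. On the $j$th leg, from $V_j$ to $V_{j+1}$, we use the coordinates

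$$z=E_j^T(X-V_j),\qquad p=E_{j+1}^T(X-V_j),\qquad \zeta=z-L_j .$$

The coordinates $(z,p)$ of the next leg are the coordinates $(p,\zeta)$ of this one.

### 3.2 The function $\lambda$

The 22 intervals $|u-u_j|\le2\rho_j$ are disjoint. Outside them we put $\lambda=0$. On the $j$th interval let $\bar u=(-1)^{j-1}(u-u_j)$. In the coordinates of the leg that ends at $V_j$, we have $\bar u=\zeta-p$. For $|\bar u|\le\rho_j$ we put

$$\lambda=\begin{cases}0&\text{at a plain corner},\\ \tau(m_j\bar u+4\rho_j)&\text{at a pump},\\ \tau\rho_j+m_j\xi\bar u^2/(2\tau)&\text{at a sensor},\\ \tau\bar u^2/(2\xi)&\text{at an actuator}.\end{cases} \tag{3.3}$$

These polynomials are nonnegative for $|\bar u|\le2\rho_j$. We complete the definition by multiplying them by a fixed smooth nonnegative function of $\bar u/\rho_j$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Then $\lambda$ is smooth, and

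$$0\le\lambda=O(\tau),\qquad \lambda'=O(K\tau)\qquad\text{on }\mathcal R. \tag{3.4}$$

### 3.3 The function $F$

We need three ingredients.

The first is a *wall* at each corner. Choose a smooth function $\omega_j$, with $\omega_{j+22}=\omega_j$, such that $\omega_j(0)=0$, $0\le\omega_j''\le1$ and

$$\omega_j'(\zeta)=\zeta\quad(\zeta\ge-S\beta_j/2),\qquad \omega_j'(\zeta)=-S\beta_j\quad(\zeta\le-2S\beta_j).$$

The second is the rate of descent along each leg. Fix a smooth nondecreasing function $\Gamma$ with $\Gamma(x)=1$ for $x\le1$ and $\Gamma(x)=x$ for $x\ge2$. Define $\nu_j$ by $G_j\ell^{\nu_j}=\beta_{j+1}$, so that $\nu_j=1+o(1)$. Let $\varphi_j$ be a smooth function with

$$\varphi_j(z)=\begin{cases}G_j\,\Gamma(z/\ell)^{-\nu_j},&z\le1-2/S,\\ -\omega_{j+1}'(z-L_j),&z\ge1-1/S,\end{cases} \tag{3.5}$$

and with values in $[\beta_{j+1},S\beta_{j+1}]$ in between. Thus $\varphi_j$ starts at $G_j$ and decays like $\beta_{j+1}z^{-\nu_j}$. It then rises to $S\beta_{j+1}$ on a short steep stretch before the wall.

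The third ingredient consists of smooth cutoff functions with values in $[0,1]$.

- $\chi^-$ equals one for $z\le\ell/4$ and zero for $z\ge\ell/2$. Its derivative is $O(1/\ell)$.
- $\chi^+$ equals zero for $z\le1-1/S$ and one for $z\ge1-1/(2S)$. It does not depend on $\varepsilon$.
- $\chi_j\equiv0$ if $V_j$ is a sensor. Otherwise $\chi_j$ equals one on $[\ell,\sqrt\varepsilon]$, vanishes outside $(\ell/2,2\sqrt\varepsilon)$, and has derivative $O(1/z)$.

For $0\le j\le21$ we define $F$ on the tube $-\ell/4<z<6$, $|p|<\ell/4$ around the $j$th leg by

$$F=F_j-\int_0^z\varphi_j+\chi^-(z)\,\omega_j(p)+\tfrac12\kappa\chi_j(z)\,p^2-G_{j+1}\chi^+(z)\,p, \tag{3.6}$$

where $F_{j+1}=F_j-\int_0^{L_j}\varphi_j$. Only consecutive tubes meet. On their intersection both definitions read $F_{j+1}+\omega_{j+1}(\zeta)-G_{j+1}p$, so they agree.

On the last leg, $j=21$, we use $t\omega_{22}$ and $tG_{22}$ in place of $\omega_{22}$ and $G_{22}$. Since $t=1-o(1)$, this affects none of the estimates in Sects. 4.1 and 4.2, and we suppress the factor there. We choose the free constant $F_0$ so that $F_{22}=tF_0$. The rule

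$$F(X+V_{22})=tF(X) \tag{3.7}$$

then extends $F$ consistently to all the tubes.

Finally, we multiply $F$ by a smooth $V_{22}$-periodic function that is supported in the union of the tubes and equals one on the *narrow tubes* $-\ell/8\le z\le5$, $|p|\le\ell/8$. Now $F\in C^\infty(\mathcal R^2)$, it vanishes for large $|u|$, and (3.7) still holds. The model function satisfies

$$f\circ M=tf,\qquad M(X,v)=(X+V_{22},\,tv). \tag{3.8}$$

## 4 Following all admissible steps

In this section we consider only *inner runs*, that is, runs whose iterates satisfy $|u|\le2$. Section 5 shows that no others need be considered.

We call a change of $\Phi$ *negligible* if it changes $\Pi$ by $o(\tau)$ and $C$ by $o(\tau^2)$. Each of the two terms in (2.6) has the form $\pm N_3N^T(\hat x-x)/c$, with $(N,c)=(y,b)$ or $(g,a)$. Our iterates will be bounded. So, by (3.2), such a term is negligible whenever, for some $j$,

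$$N=O(G_j),\qquad N_3=o(\tau\beta_j/G_j),\qquad c\gtrsim\beta_j. \tag{4.1}$$

It vanishes if $N_3=0$.

### 4.1 Moving along a leg

We say that a run *leaves $V_j$* at an iterate if, in the coordinates of the $j$th leg, its direction is a positive multiple of $(1,T,Y)^T$ and

$$|z|\le\rho_j,\qquad|p|\le S\beta_j,\qquad|T|\le\varepsilon K^7,\qquad\tfrac12\le Q_{pp}\le2, \tag{4.2}$$

$$C\asymp1,\qquad|v|+|Y|+\|\Pi\|=O(\tau),\qquad\lambda=o(\tau\beta_j/G_j). \tag{4.3}$$

We also require $a\gtrsim\beta_j$ unless $\lambda=0$, and $T=O(\xi)$ if $V_j$ is a sensor.

In the next two lemmas, $G,\beta,\rho$ denote the scales of $V_{j+1}$. The subscripts $0,1,2$ label three consecutive iterates.

**Lemma 4.1** *There are constants $S_0$, $S=4(1+c_3)S_0$ and $\kappa$ such that the following holds. Suppose that an inner run leaves $V_j$ with $T=T^*$. After $O(K)$ steps it takes a step from a point $x_0$ to a point $x_1$ with these properties.*

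(i) *$g_0=(-\sigma_0,0,0)^T$ with $\beta\le\sigma_0\le S_0\beta$. Moreover $h_0\asymp1$ and $|\zeta_1|\le S\beta/3$.*

(ii) *Along this step, $|p|+|T_0|=o(\rho)$ and $v=-\Pi(X)/C$. If $V_j$ is a sensor, then $p_1=T^*+o(\xi)$.*

(iii) *The change of $\Phi$ up to $x_0$ is negligible, and $W_0=\operatorname{diag}(q,C)+O(\tau)$ with $q\asymp1$.*

*Proof* Write $\varphi=\varphi_j$ and $\bar z=\max(z,\ell)$. We prove by induction that, at each iterate with $z<1-1/S$, the direction is a positive multiple of $(1,T,Y)^T$ and

$$|v|+|Y|=O(\tau),\qquad |T|+|p|/\bar z=\begin{cases}O(\varepsilon K^7),&z<2\sqrt\varepsilon,\\ o(\rho),&z\ge2\sqrt\varepsilon.\end{cases} \tag{4.4}$$

This holds at the first iterate.

*Slopes along a ray.* Under (4.4) the ray stays in the narrow tube up to $z=5$. By (3.4), the derivative of $\lambda(u)v$ along it is $O(K\tau^2)=o(\varepsilon^2)$. The terms of (3.6) containing $\chi^-$ and $\chi_j$ vanish for $z\ge2\sqrt\varepsilon$. Their derivatives along the ray are $O(\varepsilon^{5/2}K^{14})$. Hence the derivative of $f$ along the ray, with respect to $z$, is

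$$-\varphi(z)+o(\varepsilon^2)-G\,(\chi^+p)'. \tag{4.5}$$

The last term vanishes for $z\le1-1/S$. It is always $O(\varepsilon^2K^{13})$, and by (3.2) it is $o(\beta)$ if the ray starts at $z\ge2\sqrt\varepsilon$. Since $\varphi\ge\beta\ge\varepsilon^2$ up to $1-1/S$, the slope there is $-(1+o(1))\varphi$.

*Bounds on the steps.* Let the current iterate have $z\le1-2/S$. By (3.5),

$$\varphi(z')\le2\varphi(\bar z)(\bar z/z')^{1/2}\qquad(\bar z\le z'\le1-2/S).$$

The integral of $\varphi$ from $1-2/S$ to any later point is at most $3\beta$. The quantity $\varphi(\bar z)\bar z^{1/2}$ is at least $\beta/4$, and it is at least $\varepsilon^{7/4+o(1)}$ if $z<2\sqrt\varepsilon$. In both cases it dominates the last term of (4.5).

Therefore a step to $z_+\ge\bar z$ decreases $f$ by at most an absolute constant times $\varphi(\bar z)(\bar zz_+)^{1/2}$. Condition (1.4) demands a decrease of at least $(c_1-o(1))\varphi(\bar z)(z_+-\bar z)$. It follows that

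$$z_+\le R_2\bar z, \tag{4.6}$$

where $R_2>1$ depends only on $c_1$. We take $S_0=4R_2^2$, which fixes $S$.

Suppose now that $z<2\sqrt\varepsilon$. Then $\theta=(1+o(1))\varphi(z_+)/\varphi(\bar z)$, and by (4.6) this is bounded below by a positive constant. Also $\theta\le c_2$, and the derivative of $\log\varphi$ with respect to $\log z$ is bounded. Hence

$$z_+\ge R_1\bar z \tag{4.7}$$

for a constant $R_1>1$. So there are $O(K)$ such steps. Each has $h\asymp\bar z$ and $b\asymp\bar z\varphi(\bar z)\gtrsim\varepsilon^2$. The last bound holds because $\bar z\varphi(\bar z)\asymp\beta\bar z^{1-\nu_j}$, and this quantity lies between $G_j\ell$ and $\beta$.

*The update for $z<2\sqrt\varepsilon$.* The support of $\lambda$ lies within $O(\varepsilon K^3)=o(\ell)$ of $\{0,1\}$. Thus $\lambda$ vanishes near every iterate with $\ell\le z\le1-1/S$. The first step has $b\asymp G_j\ell\ge\beta_j$, so by (4.1) it changes $\Phi$ negligibly. The later steps on this part of the leg do not change $\Phi$. Lemma 2.2 now gives the first bound in (4.4). It also gives $W_{pv}=O(\tau)$ and $W_{vv}=C$ after the first step.

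At the first iterate, (4.2) and (4.3) give $\gamma=O(\beta_j)$ and $W=\operatorname{diag}(Q_{pp},C)+o(1)$. At the later ones, $\gamma=(\kappa\chi_jp,0)^T=O(\varepsilon^{3/2}K^7)$. By (2.4) we have $a_+\gtrsim\varepsilon^2$, so each step changes $W$ by $O(\varepsilon K^{14})$. The total change is $o(1)$. By (2.3),

$$D=(1+o(1))\frac{\theta h}{1-\theta}>0,\qquad T_+=T-\frac{(W^{-1}r)_p}{D}. \tag{4.8}$$

Suppose that $V_j$ is a sensor, so that $\chi_j=0$. The first step changes $T$ by $O(\beta_j/\ell)=o(\xi)$, and the later steps do not change it. Since $\xi=o(\rho)$ at an actuator, this proves (4.4). It also shows that $p=T^*+o(\xi)$ when $z=1+o(1)$.

Suppose that $V_j$ is not a sensor. Put

$$I=p/z-T,\qquad \Lambda=|T|+\sqrt\kappa\,|I|.$$

After the first step, (4.8) gives $\Lambda=O(\varepsilon K^7)$. For a step with $\ell\le z<z_+\le\sqrt\varepsilon$, we have $\eta=(\kappa hT,0)^T$ and $p_+=z_+T+zI$. So (4.8) becomes

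$$T_+=T-\kappa w\Big[(1+J)T+J\frac{z}{z_+}I\Big],\qquad I_+=\frac z{z_+}I+T-T_+ .$$

Here $w=(1+o(1))(W^{-1})_{pp}\in[\frac13,3]$. The number $J=(1-\theta)z_+/(\theta h)$ is positive and bounded in terms of $c_1,c_2$. For small $\kappa$, and with a constant $R_3$ depending only on $c_1,c_2$, we obtain

$$|T_+|\le(1-\kappa/3)|T|+R_3\kappa|I|,\qquad |I_+|\le|I|/R_1+R_3\kappa(|T|+|I|).$$

Consequently,

$$\Lambda_+\le(1-\kappa/3+R_3\kappa^{3/2})|T|+(1/R_1+R_3\sqrt\kappa+R_3\kappa)\sqrt\kappa\,|I| .$$

We fix $\kappa$ so small that the right side is at most $(1-\kappa/4)\Lambda$.

By (4.6), the number of these contracting steps is $\gtrsim K$. By (4.7), only $O(1)$ further steps start below $2\sqrt\varepsilon$. By (4.8), each of them multiplies $\Lambda$ by $O(1)$. So when $z$ passes $2\sqrt\varepsilon$ we have

$$\Lambda=O(\varepsilon K^7e^{-cK})=o(\rho)$$

for some constant $c>0$. This proves (4.4) up to that point.

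*The rest of the leg.* Consider a step with $2\sqrt\varepsilon\le z<z_+<1-1/S$. It has $\gamma=\gamma_+=0$ and $0<\theta\le c_2$. By Lemma 2.1 it changes neither the search line nor $W$, and it multiplies $\sigma$ by $\theta$. Since $\sigma=\varphi(z)\ge\beta$, there are $O(K)$ such steps.

By (4.6), the first step that passes $1-2/S$ starts at $z\ge1/(2R_2)$, where $\sigma\le S_0\beta$. This bound on $\sigma$ persists. Let $x_0\to x_1$ be the first step that reaches $z\ge1-1/S$. Between $z=1-1/S$ and $\zeta=-S\beta/2$, the slope (4.5) is at most $-(1-o(1))S\beta/2$. So (1.5) excludes these points. Beyond them the slope is $\zeta+o(\beta)$. Hence

$$\zeta_1=-\theta_0\sigma_0+o(\beta),$$

which gives $|\zeta_1|\le S\beta/3$ and $h_0\asymp1$. All the assertions follow. □

### 4.2 Turning a corner

The step to $x_1$ meets a transverse gradient of size $G$, much larger than the slope $\beta$. We show that this forces one more step, a very short one inside the wall, after which the direction turns. Primes on $\lambda$ now denote derivatives with respect to $\bar u=\zeta-p$.

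**Lemma 4.2** *In the situation of Lemma 4.1, put $A=\lambda'$ and $\mu=\lambda''v$, both evaluated at $x_1$. The run leaves $V_{j+1}$ at the next iterate $x_2$. In the coordinates of leg $j+1$, it has*

$$z=o(\rho),\qquad|p|\le\tfrac23S\beta,\qquad Q_{pp}=1+o(1),\qquad T=\mu+o(\xi)+O(G). \tag{4.9}$$

*Apart from negligible terms, the change of $\Phi$ from $x_0$ to $x_2$ is*

$$\Pi(X)\to\Pi(X)+A\,E_j^T(X-V_{j+1}),\qquad C\to C+A^2. \tag{4.10}$$

*Proof* We work in the coordinates $(\zeta,p,v)$ of leg $j$. For $\zeta\ge-S\beta/2$ in the narrow tube,

$$\nabla f=(\zeta+\lambda'v,\ -G-\lambda'v,\ \lambda)^T. \tag{4.11}$$

Within distance $O(\beta)$ of $x_1$ we have $\bar u=o(\rho)$, and $\bar u=O(\xi)$ if the corner is an actuator. So (3.3) applies there and gives

$$\lambda=o(\tau\beta/G),\qquad\lambda'=O(\tau),\qquad\lambda''=\text{constant}=O(\xi/\tau). \tag{4.12}$$

In particular, $\mu=O(\xi)$.

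*The long step.* Here $\gamma_0=0$, $\eta_0=\gamma_1$, $r_0=\gamma_1/(1-\theta_0)$ and $b_0\asymp\beta$. By (4.11), (4.12) and Lemma 4.1(iii),

$$W_0^{-1}\gamma_1=-\frac Gq\begin{pmatrix}1+o(1)\\O(\tau)\end{pmatrix},\qquad Z:=\gamma_1^TW_0^{-1}\gamma_1=(1+o(1))\frac{G^2}q .$$

Since $Z/\beta\asymp K^2$, Lemma 2.1 gives

$$a_1=(1+o(1))\frac Z{(1-\theta_0)^2},\qquad D_0=(1+o(1))\frac{Z}{(1-\theta_0)^2\sigma_0}>0 .$$

Thus $d_1$ is a positive multiple of $(1,T_1,Y_1)^T$, where $T_1=O(\beta/G)$ and $Y_1=O(\tau)$. Also $\sigma_1=a_1/D_0=(1+o(1))\sigma_0$.

By (2.4), $W_1=W_0+c\gamma_1\gamma_1^T$ with $c=1/b_0-1/a_1=(1+o(1))/b_0$. Therefore $W_1^{-1}=O(1)$ and

$$W_1^{-1}\gamma_1=\frac{W_0^{-1}\gamma_1}{1+cZ}=-\frac{b_0}G\begin{pmatrix}1+o(1)\\O(\tau)\end{pmatrix}. \tag{4.13}$$

*The short step.* The ray from $x_1$ stays in the narrow tube up to $z=5$. By (4.11) and (3.4), the slope along it is $-\sigma_1+\zeta-\zeta_1+o(\varepsilon^2)$. Condition (1.5) forces

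$$h_1=(1+o(1))(1-\theta_1)\sigma_1\asymp\beta,\qquad h_1\le S\beta/3,\qquad b_1=(1+o(1))h_1^2. \tag{4.14}$$

This proves the first two relations in (4.9). Differentiating (4.11) along the step and using (4.12), we find

$$y_1=h_1\big(1+o(1),\ -\mu+o(\xi),\ A+o(\tau)\big)^T. \tag{4.15}$$

In particular, $\eta_1=O(\beta\xi)=o(\tau b_0/G)$. Since $r_1=\gamma_1+\eta_1/(1-\theta_1)$, the last expression in (4.13) also describes $W_1^{-1}r_1$. From (2.3), (4.14) and (4.15) we get

$$D_1=O(\beta)+\frac{b_0}G\big(\mu+o(\xi)\big),$$

$$d_2=\frac{b_0}G\big(\mu+o(\xi)+O(G),\ 1+o(1),\ O(\tau)\big)^T .$$

Exchanging the first two coordinates gives the formula for $T$ in (4.9), and $Y=O(\tau)$. It follows that $T=O(\varepsilon K^6)$ in all cases, and that $T=O(\xi)$ at a sensor. Moreover, $a_2=-g_2^Td_2=(1+o(1))b_0\asymp\beta$.

Next, by (2.1), the $(\zeta,\zeta)$ entry of $Q_2$ equals

$$(Q_0)_{\zeta\zeta}+\frac{y_{0,\zeta}^2}{b_0}-\frac{g_{1,\zeta}^2}{a_1}+\frac{y_{1,\zeta}^2}{b_1}-\frac{g_{2,\zeta}^2}{a_2}.$$

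The first term is $(T_0,Y_0)W_0(T_0,Y_0)^T=o(1)$. The fourth is $1+o(1)$, and the others are $O(\beta)$. This completes (4.9).

Finally, consider the terms that (2.6) contributes in the two steps. By (4.1), all are negligible except the one containing $y_1$. By (4.14) and (4.15), that term is

$$(A+o(\tau))\,\big(1+o(1),\ o(1),\ A+o(\tau)\big)\,(\hat x-x_1).$$

Since $\zeta_1,p_1=o(1)$ and $v_1=O(\tau)$, we obtain (4.10). The conditions (4.3) at $x_2$ follow from (4.10) and (4.12). □

### 4.3 Completing a period

We can now read off the effect of each type of corner, up to negligible terms.

A plain corner has no effect on $\Phi$. A pump at $V_j$ has $A=m_j\tau$. It adds $m_j^2\tau^2$ to $C$ and $m_j\tau E_{j-1}^T(X-V_j)$ to $\Pi$.

A sensor at $V_j$ has $A=o(\tau)$, so it too has no effect on $\Phi$. However, it has $v_1=-\Pi(V_j)/C+o(\tau)$ and $G_j=o(\xi)$. Hence (4.9) gives

$$T^*=-\frac{m_j\,\xi\,\Pi(V_j)}{\tau C}+o(\xi).$$

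By Lemma 4.1(ii), the run reaches the following actuator with $\bar u=-T^*+o(\xi)$. There $A=m_j\Pi(V_j)/C+o(\tau)$. So the pair of corners acts by

$$\Pi(X)\to\Pi(X)+\frac{m_j}C\,\Pi(V_j)\,E_j^T(X-V_{j+1}),\qquad C\to C+\frac{m_j^2\,\Pi(V_j)^2}{C^2}. \tag{4.16}$$

The weights were chosen, as in deadbeat control, so that these maps remove any initial error.

**Lemma 4.3** *Take $C=1$ and the limiting positions of the corners. Then the composition of the six maps of $\Pi$ in (4.16) is zero.*

*Proof* The sensor at $V_{2i}$ adds $m_{2i}\Pi(i,i)(X_1-i-1)$ to $\Pi$. After $V_2$, the restriction of $\Pi$ to the diagonal is $\Pi(s,s)=c(s-1)$ for some $c$. After $V_4$ it is $-2c(s-4)$, and after $V_6$ it is zero. So $\Pi=c'(X_1-X_2)$ for some $c'$.

The sensor at $V_9=(5,4)$ adds $c'(X_2-5)$, which gives $c'(X_1-5)$. After $V_{12}$ we have $-2c'(X_1-8)$, and after $V_{14}$ we have zero. □

Let $\Sigma$ be the set of states that satisfy (4.2) for $j=0$ together with

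$$|C-1|\le\kappa_0,\qquad\|\Pi\|\le\kappa_1\tau. \tag{4.17}$$

Here $\kappa_0,\kappa_1>0$ are constants. Since $\lambda=0$ near $V_0$, we read $C$ and $\Pi$ from $\Phi(\hat x)=e_3^TQ(\hat x-x)$.

The eight numbers $z,p,T,Q_{pp},C$ and the three coefficients of $\Pi$ depend continuously on the state. By Lemma 2.2 they also determine $v,Y,W$, and hence the state, continuously. Thus $\Sigma$ is compact, and the states satisfying (4.2) and (4.17) strictly lie in its interior.

Let $\mathcal B$ be the closed ball of radius 100 about the origin. We call a state *safe* for $f$ if it has these properties:

- $|u(x)|<2$, and $u$ is not constant along its ray;
- the part of the ray in $|u|\le3$ lies in the interior of $\mathcal B$;
- $f>f(x)$ on the part of the ray in $2\le|u|\le3$.

**Proposition 4.4** *There are $\kappa_0,\kappa_1,\varepsilon>0$ and an integer $k_*$ such that every inner run for the model function that starts in $\Sigma$ reaches the interior of $[M,t]\Sigma$ within $k_*$ steps. Its gradients up to that time are nonzero, and its earlier states are safe.*

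*Proof* For $C$ near one, let $\Psi_C$ be the following linear map on affine functions. Apply the six maps of $\Pi$ in (4.16), with the limiting corners, and then replace $X$ by $X+(11,11)^T$. By Lemma 4.3, $\Psi_1=0$. Choose $\kappa_0\le\frac14$ so that $\|\Psi_C\|\le\frac12$ for $|C-1|\le\kappa_0$. Then choose $\kappa_1$ so that, under (4.17), the six corresponding increments of $C$ in (4.16) sum to at most $\kappa_0\tau^2$.

A run that starts in $\Sigma$ leaves $V_0$. We apply Lemmas 4.1 and 4.2 to the legs $j=0,\dots,21$. The run then leaves $V_{22}$ after $O(K)$ steps, and $C$ varies by only $O(\tau^2)$ on the way. Up to negligible terms, the three pumps add $6\tau^2$ to $C$, and they add

$$\tau\big[(X_1-9)-2(X_1-10)+(X_1-11)\big]=0$$

to $\Pi$.

Pull the final state back by $[M,t]$. By (2.2) and (2.5), this replaces $\Phi$ by $\Phi\circ M$. In terms of the initial values $\Pi,C$, the resulting values $\tilde\Pi,\tilde C$ satisfy, for small $\varepsilon$,

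$$\|\tilde\Pi\|=\|\Psi_C\Pi\|+o(\tau)<\kappa_1\tau,$$

$$\tilde C=t(C+6\tau^2+\Delta),\qquad|\Delta|\le2\kappa_0\tau^2 .$$

Since $t(1+6\tau^2)=1$, we get

$$|\tilde C-1|=t\,|C-1+\Delta|\le\kappa_0\,\frac{1+2\tau^2}{1+6\tau^2}<\kappa_0 .$$

By (4.9), the inequalities (4.2) are strict as well. So the final state lies in the interior of $[M,t]\Sigma$.

Every ray met on the way moves forward in a narrow tube, with $v=O(\tau)$, until $z=5$. Its points with $2\le|u|\le3$ have $\zeta\ge1-o(1)$ and $z<5$. At these points $f\ge F_j+\frac12-o(1)$, whereas $f=F_j+o(1)$ at the start of the ray. Hence the states are safe. We now fix a sufficiently small $\varepsilon$. □

## 5 Completing the objective function

### 5.1 Perturbing the model

**Lemma 5.1** *The conclusion of Proposition 4.4 remains true, with the same $\Sigma$, $t$ and $k_*$, if $f$ is replaced by a function sufficiently close to it in $C^1(\mathcal B)$ and $M$ by an affine map sufficiently close to $M$.*

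*Proof* By compactness, the members of $\Sigma$ are states for all nearby functions. Call a finite inner run from $\Sigma$ *unfinished* if none of its states lies in the interior of the target set.

Suppose that the lemma fails. Then there are $f_i\to f$, $M_i\to M$ and unfinished runs for $(f_i,M_i)$ with $m\le k_*$ steps, such that all states before the last are safe, and either $m=k_*$ or the last state is not safe. Passing to a subsequence, we may assume that $m$ is fixed and that the initial states converge in $\Sigma$.

We extract a limiting run by induction. Suppose that the states up to some index converge to an unfinished run for $(f,M)$. The next iterates lie in $\mathcal B$, so a subsequence of the next steps converges. The limiting step is nonzero. Indeed, (1.5) changes the directional derivative by a fixed fraction, that derivative has a negative limit, and $\nabla f_i\to\nabla f$ uniformly.

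The limiting step is therefore admissible for $f$, has $b>0$, and ends in $|u|\le2$. By Proposition 4.4 the new gradient is nonzero. So, by (2.1), the next states converge. Their limit is not in the interior of $[M,t]\Sigma$, since otherwise they would eventually lie in the interior of $[M_i,t]\Sigma$.

We obtain an unfinished run for $(f,M)$ with $m$ steps. By Proposition 4.4, $m<k_*$ and its last state is safe. Safety is preserved under small changes of the state and the function. This is a contradiction. □

### 5.2 Proof of Theorem 1.1

*Compressing the staircase.* First fix $c_1,c_2,c_3$. Use linear coordinates $(u,w)$ in the $X$-plane in which translation by $V_{22}$ is $w\to w+1$. Then $F(u,w+1)=tF(u,w)$. So each derivative of $F$ is bounded by a constant times $t^w$, uniformly in $u$. For $\delta>0$ define

$$\hat f(u,\hat w,v)=F(u,-1/\hat w)+(\lambda(u)+\delta)\,v, \tag{5.1}$$

where the first term is taken to be zero for $\hat w\ge0$. The exponential decay shows that $\hat f\in C^\infty(\mathcal R^3)$. By (3.4),

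$$\partial\hat f/\partial v\ge\delta\qquad\text{everywhere}. \tag{5.2}$$

For large integers $m$, consider the affine maps

$$P_m(u,w,v)=\Big(u,\ -\frac1m+\frac w{m^2},\ t^mv\Big).$$

On $\mathcal B$ we have

$$t^{-m}\hat f\circ P_m=F\Big(u,\ w+\frac{w^2}{m-w}\Big)+(\lambda(u)+\delta)\,v .$$

As $m\to\infty$, this tends in $C^1(\mathcal B)$ to the model function plus $\delta v$. Also,

$$P_m^{-1}P_{m+1}(u,w,v)=\Big(u,\ \frac m{m+1}+\frac{m^2w}{(m+1)^2},\ tv\Big),$$

which tends to $M$.

Fix $\delta$ small and $m_0$ large, so that Lemma 5.1 applies for all $m\ge m_0$. Put $\Sigma_m=[P_m,t^m]\Sigma$. By affine invariance, every inner run for $\hat f$ that starts in $\Sigma_m$ reaches $\Sigma_{m+1}$. By induction, each iterate $x_k$ of an inner run from $\Sigma_{m_0}$ has the following property.

(∗) *The part of its ray in $|u|\le3$ lies in $P_m\mathcal B$ for some $m\ge m_0$, and $\hat f>\hat f(x_k)$ on the part in $2\le|u|\le3$.*

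On the sets $P_m\mathcal B$, the quantities $\hat w$, $v$ and $\hat f$ tend to zero uniformly as $m\to\infty$.

*One function for all constants.* For each integer $i\ge3$, let $\hat f_i$ be the function (5.1) for the constants $(1/i,\ 1-1/i,\ i)$. Write the points of $\mathcal R^n$ as $x=(u,\hat w,v,x')$, and put

$$f^\flat(x)=\sum_{i\ge3}\vartheta_i(\hat w)\,\hat f_i(u,\hat w-2^{-i},v).$$

Here the $\vartheta_i$ are smooth functions with disjoint compact supports, and $\vartheta_i$ is a positive constant near $2^{-i}$. We take $\vartheta_i$ so small that the $i$th term has $C^i$ norm at most $2^{-i}$ on the ball of radius $i$. Then $f^\flat$ is smooth.

Let $\Theta:\mathcal R^n\to[0,1]$ be smooth. Let it vanish when $|u|\le2$ and all the other coordinates lie in $[-1,1]$. Let it equal one when $|u|\ge3$ or $\|x\|$ is large. The objective function is

$$f=(1-\Theta)f^\flat+\Theta\,\|x\|^2. \tag{5.3}$$

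Given $c_1,c_2,c_3$, choose $i$ with $1/i\le c_1$, $c_2\le1-1/i$ and $c_3\le i$. Every step that is admissible for the given constants is admissible for the $i$th triple.

*The case $n=3$.* Translate the sets $\Sigma_m$ and $P_m\mathcal B$ belonging to $\hat f_i$ by $2^{-i}$ in $\hat w$. Increase $m_0$ so that, on all the translated sets $P_m\mathcal B$ with $m\ge m_0$, the function $\vartheta_i$ is locally constant and $|\hat w|,|v|,|f^\flat|<1$.

Consider any run for $f$ that starts in the translate of $\Sigma_{m_0}$. Suppose that so far it is an inner run for the corresponding multiple of the translate of $\hat f_i$. By (∗) and (5.3), the points of its current ray with $2\le|u|\le3$ have

$$f\ge\min(f^\flat,4)>f(x_k).$$

The points with $|u|\ge3$ have $f\ge9$. So (1.4) forces the next iterate into $|u|<2$, where $f$ again coincides locally with that multiple. By induction the whole run is such an inner run. Then (5.2) gives a positive lower bound for $\|g_k\|$ that is independent of the run.

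Let $\mathcal O$ be the set of pairs $(x_1,B_1)$ whose state lies in the interior of the translate of $\Sigma_{m_0}$, with $Q$ scaled by the constant value of $\vartheta_i$ as in (2.2). By Sect. 2.1, this set is open and nonempty.

*The case $n>3$.* Partition $B$ into blocks $B^{11},B^{12},B^{21},B^{22}$, according to the first three variables and $x'$. As long as the gradients have zero $x'$ component, (2.1) changes only $B^{11}$. The first three components of the iterates then follow the three-dimensional method with the matrix $B^{11}-B^{12}(B^{22})^{-1}B^{21}$. The $x'$ component of each direction is the fixed matrix $-(B^{22})^{-1}B^{21}$ times its first three components.

Require the three-dimensional data to lie in the open set just found. Require also that $x_1'$ and $(B_1^{22})^{-1}B_1^{21}$ be sufficiently small. These conditions define a nonempty open set. The sets $P_m\mathcal B$ are uniformly bounded, so $\|x'\|<1$ on all the parts of rays described in (∗). The argument for $n=3$ now applies unchanged. □

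## 6 Concluding remarks

Theorem 1.1 shows that a globally convergent BFGS algorithm for smooth non-convex functions of three or more variables needs more than a careful choice among strong Wolfe steps. It must allow steps that violate (1.4)–(1.5) for every fixed set of constants, or it must alter the iteration itself. The cautious update of Li and Fukushima [7] is an alteration of this kind.

The mechanism is visible in (4.10). The objective function is affine in $v$ near all the iterates. Nevertheless, a short step inside a wall converts the mixed derivative $A$ into an increase $A^2$ of the curvature assigned to $v$. To leading order this increase does not depend on the stepsize. In the original variables that curvature grows geometrically, and the method never makes use of the descent available in $v$.

Each line search condition has a role in the proof. Condition (1.4) prevents a run from jumping to the next wall before its slope has become small. The first inequality in (1.5) prevents it from stopping on the steep stretch. The second limits how far it enters the wall. The last of these is essential to Lemma 4.2, so our proof does not extend to all weak Wolfe steps. Nor does it cover exact line searches whose steps violate (1.4).

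The theorem concerns exact arithmetic. The set $\mathcal O$ and the number $\delta$ are very small, and we make no claim that the failure can be observed in floating point computation.

Two questions remain. Is there a smooth function with bounded level sets on which every sequence of weak Wolfe steps from some initial data fails? And does Theorem 1.1 hold for $n=2$? In two variables, Powell's theorem [15] gives convergence when the line search takes the first local minimizer, but such steps need not satisfy (1.4).
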